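\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof that Lower-Triangular Coupling Preserves\\
the Flatness of Regular Pure-Feedback Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Yang, Welde, and Matni: near a regular operating point,
pure-feedback subsystems joined by a smooth lower-triangular coupling form a
differentially flat system with unchanged flat outputs. We give a short proof
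that uses only the chain rule and the inverse function theorem. List the state
and input blocks of the $N$ subsystems in a single sequence. Each time
derivative of an output then advances exactly $N$ places along this sequence,
so the output derivatives form a triangular system of coordinates. The argument
does not invoke the flatness of pure-feedback systems, and its domain of
validity depends only on the uncoupled dynamics. The recursive formula for the
flatness diffeomorphism follows by substitution.
\end{abstract}

\section{Introduction}
A differentially flat system can be steered by planning a curve for its flat
output, from which the state and input are recovered without integration
\citep{fliess1995}. For a team of interacting robots, one would like to keep
planning with the flat outputs of the individual members. \citet{yang2025b}
showed that this is possible when the subsystems are regular and in
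pure-feedback form and the coupling is lower-triangular. Their main result has
two parts: the network is flat with the original outputs (their Theorem~1), and
its flatness diffeomorphism is given by an explicit recursion (their Theorem~2).

Their proof has three stages. The network is first regrouped into one
pure-feedback system, whose regularity is checked by a determinant. The theorem
that regular pure-feedback systems are flat is then invoked. Its proof solves
for an implicit function at each order and recursively differentiates and
composes these functions \citep[Theorem~1]{yang2025a}. Finally, a second
induction, over subsystems and orders, verifies the explicit recursion.

We work in the opposite direction, with the map from states and inputs to output
derivatives. This map is defined everywhere from the outset, and one chain-rule
identity shows that it is triangular and invertible. That proves flatness. Since
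the inverse is then known to exist, the recursion is simply an identity that it
satisfies, and the second induction is not needed.

\subsection{Related Work}

\paragraph{Flatness of Triangular Systems}
The flatness of regular pure-feedback systems is classical \citep{murray1995},
and \citet{yang2025a} showed that it survives lower-triangular perturbations of
a single system. \citet{kaminski2022} study a broad class of systems whose flat
outputs are a subset of the states. The class of couplings considered here, the
recursion, and the ordering of the blocks all come from \citet{yang2025b}. Their
second induction could also be run on its own to recover the state and input. It
would build a left inverse out of nested implicit functions, leaving its domain
and the independence of the outputs to be checked. Our proof of flatness builds
no inverse, and it settles both points by producing a diffeomorphism.

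\paragraph{Output Derivatives as Coordinates}
Using an output and its derivatives as coordinates is the standard device of
feedback linearization \citep{isidori1995}, and \citet{na2013} apply it to a
single pure-feedback system. Closest to our argument,
\citet[Proposition~2 and Lemma~5]{zelazo2026} rank the states of a single-input
consensus network and obtain triangular output coordinates when the graph is a
path. Tracking only the highest-ranked variable under differentiation goes back
to the leaders and separants of differential algebra \citep{ritt1950}. We claim
no novelty for this technique. Our observation is that, applied to blocks and
with injectivity carried along, it replaces the whole three-stage argument.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A Direct Proof of Flatness}: We prove the flatness theorem of
\citet{yang2025b}, under its original hypotheses, from the single
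identity~\eqref{eq:key} (Theorem~\ref{thm:flat}). The neighborhood supplied by
the uncoupled subsystems is never shrunk. The pure-feedback theorem cited in the
original proof is the special case $N=1$, $\Delta=0$.
\item \textbf{The Recursion by Substitution}: We deduce their formula for the
flatness diffeomorphism (Theorem~\ref{thm:rec}). We also record the resulting
sparsity bounds, for a coupling graph that is valid on an open set
(Corollary~\ref{cor:sparse}).
\end{itemize}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $D_zg$ for the partial Jacobian of $g$ in $z$.
A smooth map on an open set is a \emph{function of} certain variables if it takes
the same value at any two points that agree in those variables. It then defines
a smooth map on the projection of the set to those variables, and its partial
derivatives are functions of the same variables.

\section{Problem Formulation}
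Subsystem $i\in[N]$ has state $x^i=(x^i_1,\dots,x^i_r)$ and input $u^i$, where
each \emph{block} $x^i_k$ and $u^i$ lies in $\R^{m_i}$. We set $x^i_{r+1}:=u^i$
and $x_k:=(x^1_k,\dots,x^N_k)$. The joint dynamics $\dot x=f(x,u)$ are
\begin{equation}\label{eq:dyn}
\dot x^i_k=\bar f^i_k(x^i_1,\dots,x^i_{k+1})+\Delta^i_k(x),
\qquad i\in[N],\ k\in[r].
\end{equation}
Here $\bar f^i$ is the pure-feedback model of subsystem $i$ in isolation, and
$\Delta$ is the coupling. A \emph{trajectory} is a smooth solution $(x(t),u(t))$
of~\eqref{eq:dyn}. For a smooth function $g$ of the state, $\dot g$ denotes the
function $Dg(x)f(x,u)$, which is the time derivative of $g$ along trajectories.

The goal is to show that $y=(y^1,\dots,y^N)$, with $y^i:=x^i_1$, is a \emph{flat
output} on an open set $\X$ of pairs $(x,u)$. This means that one smooth map
recovers $(x,u)$ from $y$ and finitely many of its derivatives along every
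trajectory in $\X$. It is customary to require also that $y$ obey no
differential equation, and we verify this as well.

\section{Flatness Under Lower-Triangular Coupling}
We begin with the two hypotheses of \citet{yang2025b}.

\begin{assumption}[Regularity]\label{assm:reg}
Each $\bar f^i_k$ is smooth near an operating point $(x^*,u^*)$, at which
$A^i_k:=D_{x^i_{k+1}}\bar f^i_k$ is nonsingular.
\end{assumption}

By the inverse function theorem, each map
$(x^i_1,\dots,x^i_{k+1})\mapsto(x^i_1,\dots,x^i_k,\bar f^i_k)$ is then a
diffeomorphism near the operating point. That point therefore has an open
neighborhood $\X$ with the following property.
\begin{itemize}
\item[(R)] On $\X$, each $\bar f^i_k$ is smooth, $A^i_k$ is nonsingular, and
$\bar f^i_k$ is one-to-one in $x^i_{k+1}$ for fixed $x^i_1,\dots,x^i_k$.
\end{itemize}
We allow any open set satisfying (R). This includes the neighborhood used by
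\citet{yang2025b}; see Remark~\ref{rem:domain}.

\begin{definition}[Lower-Triangular Coupling]\label{def:lt}
The coupling is \emph{lower-triangular} on $\X$ if each $\Delta^i_k$ is a smooth
function of $x_1,\dots,x_k$ and $x^1_{k+1},\dots,x^{i-1}_{k+1}$.
\end{definition}

\begin{theorem}\label{thm:flat}
Let $\X$ be an open set satisfying \textup{(R)}, such as the neighborhood given
by Assumption~\ref{assm:reg}, and let $\Delta$ be lower-triangular on $\X$. Then,
for each $k\in[r+1]$,
\[
J_k:(x_1,\dots,x_k)\longmapsto(y,\dot y,\dots,y^{(k-1)})
\]
is a well-defined diffeomorphism from the projection of $\X$ onto an open set.
In particular, $(x,u)=J_{r+1}^{-1}(y,\dots,y^{(r)})$, so~\eqref{eq:dyn} is flat
on $\X$ with flat output $y$.
\end{theorem}

\begin{proof}
List the blocks as
\[
(z_1,z_2,\dots,z_{(r+1)N}):=
(x^1_1,\dots,x^N_1,\ x^1_2,\dots,x^N_2,\ \dots,\ u^1,\dots,u^N),
\]
and write~\eqref{eq:dyn} as $\dot z_a=f_a=\bar f_a+\Delta_a$ for $a\le rN$. Say
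that a smooth map $g$ on $\X$ has \emph{pivot} $a$ if it is a function of
$z_1,\dots,z_a$, it is one-to-one in $z_a$ for fixed $z_1,\dots,z_{a-1}$, and
$D_{z_a}g$ is everywhere invertible. By (R), $\bar f_a$ has pivot $a+N$. By
Definition~\ref{def:lt}, $\Delta_a$ is a function of the blocks before $z_{a+N}$.

\emph{If $g$ has pivot $a\le rN$, then $\dot g$ has pivot $a+N$.} Indeed, the
chain rule gives
\begin{equation}\label{eq:key}
\dot g=(D_{z_a}g)\,\bar f_a
+\Big[(D_{z_a}g)\,\Delta_a+\sum_{b<a}(D_{z_b}g)\,f_b\Big].
\end{equation}
Both the invertible matrix $D_{z_a}g$ and the bracket are functions of the blocks
before $z_{a+N}$. With those blocks fixed, $\dot g$ is thus $\bar f_a$ followed
by an invertible affine map, so it has the same pivot as $\bar f_a$.

Since $y^i=z_i$ has pivot $i$, its derivative of order $s\le r$ has pivot $i+sN$.
In other words, the $a$-th block of $J_k$ has pivot $a$. If two points first
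differ in $z_a$, their images differ in the $a$-th block, so $J_k$ is one-to-one.
Its Jacobian is block triangular with invertible diagonal blocks. By the inverse
function theorem, $J_k$ is a diffeomorphism onto an open set.
\end{proof}

The output can be assigned freely within the open set $\Y:=J_{r+1}(\X)$, and so
obeys no differential equation. To see this, take a smooth curve $\eta(t)$ with
$(\eta,\dots,\eta^{(r)})\in\Y$ and put
$(x,u):=J_{r+1}^{-1}(\eta,\dots,\eta^{(r)})$. By the definition of $J_{r+1}$,
\[
J_r(x)=(\eta,\dots,\eta^{(r-1)}),\qquad
DJ_r(x)\,f(x,u)=(\dot\eta,\dots,\eta^{(r)}).
\]
Differentiating the first equation, comparing with the second, and cancelling
$DJ_r(x)$ gives $\dot x=f(x,u)$. Hence $\eta$ is the output of a trajectory.

We now turn to the explicit formula, which is written in terms of inverses of the
uncoupled dynamics.

\begin{assumption}[Subsystem Inverses]\label{assm:h}
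For $i\in[N]$ and $k\in[r]$, we are given smooth maps $h^i_k$ such that, on $\X$,
\begin{equation}\label{eq:h}
h^i_k\big(x^i_1,\dots,x^i_k,\bar f^i_k(x^i_1,\dots,x^i_{k+1})\big)=x^i_{k+1}.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:rec}
Under the hypotheses of Theorem~\ref{thm:flat} and Assumption~\ref{assm:h}, the
recursion $\Phi^i_1=y^i$,
\begin{equation}\label{eq:rec}
\Phi^i_{k+1}=h^i_k\left(\Phi^i_1,\dots,\Phi^i_k,\
D\Phi^i_k\begin{bmatrix}\dot y\\ \vdots\\ y^{(k)}\end{bmatrix}
-\Delta^i_k\big(\Phi_1,\dots,\Phi_k,\Phi^1_{k+1},\dots,\Phi^{i-1}_{k+1}\big)
\right),\quad k\in[r],
\end{equation}
where $\Phi_k=(\Phi^1_k,\dots,\Phi^N_k)$, defines smooth maps on $\Y$. Along
every trajectory in $\X$,
\[
x^i_k=\Phi^i_k(y,\dots,y^{(k-1)})\quad(k\in[r]),\qquad
u^i=\Phi^i_{r+1}(y,\dots,y^{(r)}).
\]
\end{theorem}

\begin{proof}
The recursion gives each map in terms of earlier ones, so it suffices to check
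that the $x^i_k$-components $\Phi^i_k$ of the maps $J_k^{-1}$ satisfy it. Along a
trajectory, substitute $\bar f^i_k=\dot x^i_k-\Delta^i_k$ into~\eqref{eq:h}, and
replace each $x^j_l$ by $\Phi^j_l(y,\dots,y^{(l-1)})$. The result
is~\eqref{eq:rec}. A trajectory passes through every point of $\X$ (hold the
input constant), so~\eqref{eq:rec} holds on all of $\Y$.
\end{proof}

\begin{remark}[The Domain]\label{rem:domain}
The neighborhood $\X$ of \citet{yang2025b} comes from the implicit function
theorem and carries maps $h^i_k$ satisfying~\eqref{eq:h}; see their Assumption~2
and its footnote. Every such set satisfies (R), because~\eqref{eq:h} gives
injectivity and its derivative in $x^i_{k+1}$ gives a left inverse of the square
matrix $A^i_k$. Theorems~\ref{thm:flat} and~\ref{thm:rec} therefore contain their
Theorems~1 and~2, on the same domain.

One cannot take $\X$ to be an arbitrary set on which the uncoupled system is
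flat. The system $\dot x_1=(x_2)^2$, $\dot x_2=u$ is flat on
$\{x_2\ne0,\ u>0\}$, with $x_2=\operatorname{sign}(\ddot y)\sqrt{\dot y}$ and
$u=\ddot y/(2x_2)$. After adding $\Delta_2=-1$, the two trajectories
$(x_1,x_2,u)=(t,\pm1,1)$ have the same output.
\end{remark}

\section{Sparsity of the Flatness Diffeomorphism}
The main result is now proved. For distributed control, one also needs to know
which outputs enter each $\Phi^i_k$, and \citet[Corollaries~3 and~4]{yang2025b}
read this off the recursion. We record their bounds in the following form.

Call a directed graph $\G$ on $[N]$ a \emph{coupling graph} on $\X$ if each
$\Delta^i_k$ is a function of those blocks in Definition~\ref{def:lt} that belong
to subsystem $i$ or to subsystems $j$ with an edge $j\to i$. The coupling is
\emph{strongly lower-triangular} if, in addition, the blocks of order $k+1$ can
be omitted from this list. Since (R) passes to open subsets, the graph may be
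chosen anew on a neighborhood of each state.

\begin{corollary}\label{cor:sparse}
Under the hypotheses of Theorem~\ref{thm:rec}, let $\G$ be a coupling graph on
$\X$. Then $\Phi^i_k$ involves only $y^i$, the outputs $y^j$ for which $\G$ has a
path from $j$ to $i$, and their derivatives. For strongly lower-triangular
coupling, paths with at most $k-1$ edges suffice.
\end{corollary}

\begin{proof}
Unwind~\eqref{eq:rec} from $\Phi^i_k$ down to the maps $\Phi^j_1=y^j$. Each step
either stays in the same subsystem or follows one edge backward, and time
differentiation brings in no new subsystem. In the strongly lower-triangular
case every step also lowers the order, so there are at most $k-1$ steps.
\end{proof}

\begin{remark}[Pointwise Graphs]
\citet{yang2025b} instead define the graph at a single state, with an edge
$j\to i$ when some derivative of $\Delta^i$ in $x^j$ alone, of order $1$ to $r$,
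is nonzero there. We do not claim the bounds for that graph, because they can
fail. Take two scalar integrator chains with $r=3$ and the single coupling term
$\Delta^2_1=x^1_1x^2_1$. At states with $x^1_1=x^2_1=0$ there is no edge
$1\to2$, yet $u^2=(y^2)^{(3)}-2\dot y^1\dot y^2$ there. This does not affect their
Theorems~1 and~2.
\end{remark}

\section{Conclusion}
For regular pure-feedback subsystems, each derivative of an output brings in one
new block of the state or input, and does so invertibly. A lower-triangular
coupling contributes only earlier blocks, so it cannot disturb this pattern. This
observation proves that the network is flat on the whole domain supplied by the
uncoupled subsystems, and the explicit flatness diffeomorphism follows by
substitution.

\begin{thebibliography}{9}

\bibitem[Fliess et~al.(1995)]{fliess1995}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon.
Flatness and defect of non-linear systems: introductory theory and examples.
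\emph{International Journal of Control}, 61(6):1327--1361, 1995.

\bibitem[Yang et~al.(2025b)]{yang2025b}
F.~Yang, J.~Welde, and N.~Matni.
Scalable distributed nonlinear control under flatness-preserving coupling.
arXiv:2512.02138, 2025b.

\bibitem[Yang et~al.(2025a)]{yang2025a}
F.~Yang, J.~Welde, and N.~Matni.
Learning flatness-preserving residuals for pure-feedback systems.
arXiv:2504.04324, 2025a.

\bibitem[Murray et~al.(1995)]{murray1995}
R.~M. Murray, M.~Rathinam, and W.~Sluis.
Differential flatness of mechanical control systems: a catalog of prototype
systems. In \emph{ASME International Mechanical Engineering Congress and
Exposition}, 1995.

\bibitem[Kaminski and Ollivier(2022)]{kaminski2022}
Y.~J. Kaminski and F.~Ollivier.
Flat singularities of chained systems, illustrated with an aircraft model.
arXiv:2205.14608, 2022.

\bibitem[Isidori(1995)]{isidori1995}
A.~Isidori.
\emph{Nonlinear Control Systems}. Springer, third edition, 1995.

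\bibitem[Na et~al.(2013)]{na2013}
J.~Na, X.~Ren, and D.~Zheng.
Adaptive control for nonlinear pure-feedback systems with high-order sliding mode
observer. \emph{IEEE Transactions on Neural Networks and Learning Systems},
24(3):370--382, 2013.

\bibitem[Zelazo and Faulwasser(2026)]{zelazo2026}
D.~Zelazo and T.~Faulwasser.
Differential flatness of nonlinear consensus networks: a graph-theoretic
perspective. arXiv:2611.12562, 2026.

\bibitem[Ritt(1950)]{ritt1950}
J.~F. Ritt.
\emph{Differential Algebra}. American Mathematical Society, 1950.

\end{thebibliography}
\end{document}
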